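# Hiding the Count in Embedding Aggregation: Random-Size Subsampling Is Optimal for Exchangeable High-Dimensional Embeddings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure embedding aggregation gives the owners of an entity the average of their embeddings and withholds the number of owners. However, the average itself can reveal this number. We ask how much accuracy must be given up so that $T$ colluding owners cannot tell, up to $(\epsilon,\delta)$, whether another client owns the entity. We consider one aggregation of one entity, and require privacy for every exchangeable distribution of embeddings. We study SubEA, which averages a random subset of the owners, of random size, and adds no noise to the result. As the dimension grows, this family attains the entire optimal loss region, which is therefore given by a finite linear program. Further, let $\epsilon\le1$, $\delta\le\epsilon/100$ and $\Lambda=\ln(\epsilon/\delta)$. One rule has squared error $O\big(\frac{\Lambda}{\epsilon c^2}(1+\frac{T}{\epsilon(c-T)})\big)$, relative to client heterogeneity, in every dimension and at every count $c\ge T+100\Lambda/\epsilon$. With $N$ clients and dimension at least a constant times $N^2\ln(N/\delta)$, no private rule improves on this order at any of these counts.**

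***Index Terms*—Federated Representation Learning, Entity Privacy, Count Privacy, Subsampling.**

## I. Introduction

In federated representation learning (FRL), each of $N$ clients trains embeddings for the entities in its private dataset. The embeddings of an entity are averaged over the clients that own it, and the result is returned to those clients. Ownership is sensitive: it may say, for example, that a hospital has treated a certain patient.

Li, Tang, Zhu, Zhang, Sun and Dong [1] pointed out that the *count*, i.e., the number $c$ of owners, already leaks ownership. Their protocol SecEA masks the count and divides by it securely. Their security definition permits whatever can be inferred from the delivered average. However, the average depends on the count. A sole owner gets its own embedding back. More generally, for i.i.d. embeddings of total variance $\sigma^2$, the expected squared distance from an owner's embedding to the average is $\sigma^2(1-1/c)$. No cryptographic implementation removes this dependence.

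In this paper, we ask: *what is the most accurate substitute for the average that hides its own count?* The designer does not know the distribution of the embeddings, whereas the adversary may. We assume only that this distribution is exchangeable across clients. Table I compares our answer with existing options.

**TABLE I.** Comparison for unit-norm embeddings in $\mathbb R^d$, in the parameter range of Theorem 3 with $T\le c/2$.

| Output | Hides ownership | Order of squared error |
|---|---|---|
| Exact average [1] | No | $0$ |
| Gaussian mechanism [2] | For worst-case inputs | $d\cdot\ln(1/\delta)/(\epsilon c)^2$ |
| SubEA | For exchangeable inputs | $(\epsilon+T/c)\cdot\ln(\epsilon/\delta)/(\epsilon c)^2$ |

Our contributions are as follows.

- **Exact loss region**: In high dimension, every private rule, linear or not, can be replaced by a subsampling rule with almost the same privacy and almost no additional loss. This determines the limiting loss region for all $N,T,\epsilon,\delta$ (Theorem 2 and Corollary 1).
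- **Tight cost of collusion**: In the range stated in the abstract, one explicit rule is optimal up to an absolute constant at all counts simultaneously (Theorem 3). For $T\ge2$, personalized outputs do not improve the order (Proposition 1).
- **A limit for cross-silo systems**: For $N\le10$, $\epsilon=1$ and $\delta=10^{-5}$, a private rule removes less than 5% of the worst-case error of not collaborating, once the dimension is large enough (Corollary 1).

### Related works

We review the closest lines of work. To our knowledge, none determines the tradeoff studied here.

**Output leakage.** Baccarini, Blanton and Zou [3] quantify what a securely computed average discloses about input values. Ah-Fat and Huth [4] distort outputs to limit disclosure about inputs. Our secret is the set of contributors.

**Differential privacy.** Differential privacy (DP) under addition or removal of a client implies our requirement. Scalar means in that model are studied in [5]. For vectors, the Gaussian mechanism pays a factor $d$. SubEA avoids this factor because it meets a weaker guarantee, which concerns ownership and not embedding values.

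**Distributional privacy.** Our definition follows the approach of noiseless, coupled-worlds and Pufferfish privacy [6]–[8]. Subsampling has been analyzed under distributional assumptions [9], [10] and as a source of total variation stability [11]. Our main result is a converse: for ownership, it is exactly optimal among all rules as the dimension grows.

**Count masking.** One-sided noise for counts is known [12], as is suppression of small groups [13]. Our explicit rule uses both. Feldman, McMillan and Talwar [14] mask batch sizes with dummies on top of a DP mechanism, and discuss random deletion as an alternative. In our problem, masking the size is not enough, since colluders also notice how many of their own embeddings were used.

**Tracing.** Our converse borrows the inner-product test and the random hidden mean of fingerprinting attacks [15], [16]. We use them to extract a complete subsampling rule from an arbitrary rule, without losing a constant factor.

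## II. Problem Formulation

### A. Notation

We write $[N]=\{1,\dots,N\}$, $\mathbf h_A=(\mathbf h_n)_{n\in A}$, and $\bar{\mathbf h}_A$ for the average of $\mathbf h_A$. For distributions $P,P'$, the relation $P\approx_{\epsilon,\delta}P'$ means that $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$. On a finite set, this says that $\sum(P-e^\epsilon P')_+$ and $\sum(P'-e^\epsilon P)_+$ are at most $\delta$.

The relation is preserved by common post-processing and by mixing with common weights. Moving each distribution by at most $\zeta$ in total variation (TV) increases $\delta$ by at most $(1+e^\epsilon)\zeta$.

### B. Problem setting

Fix an entity with a nonempty owner set $A\subseteq[N]$, and let $c=|A|$. Let $\mathbf h_n\in\mathbb R^d$ be the embedding that client $n$ would submit as an owner. A *source* is an exchangeable law of $(\mathbf h_1,\dots,\mathbf h_N)$, not depending on $A$. Its *heterogeneity* is $\sigma^2=\frac12\mathbb E\|\mathbf h_1-\mathbf h_2\|^2$.

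An aggregation *rule* is a randomized map from $(A,\mathbf h_A)$ to an output $Y\in\mathbb R^d\cup\{\bot\}$, which only the owners receive. On output $\bot$, each owner keeps its local embedding. Accordingly, the error is

$$\mathrm{err}=\begin{cases}\|Y-\bar{\mathbf h}_A\|^2,&Y\ne\bot,\\ \frac1c\sum_{n\in A}\|\mathbf h_n-\bar{\mathbf h}_A\|^2,&Y=\bot.\end{cases}$$

A rule *achieves* the loss profile $(L_1,\dots,L_N)$ if $\mathbb E[\mathrm{err}]\le L_{|A|}$ for every $A$ and every source with $\sigma^2\le1$.

### C. Threat model

At most $T$ semi-honest clients collude, where $1\le T<N$. They know the rule and the source, and may know the ownership status of everyone except a victim. They do not know the realized embeddings of honest clients. The rule is evaluated by an ideal secure protocol. Thus the view of the colluding owners $C\subseteq A$ is $(\mathbf h_C,Y)$, and colluding non-owners observe nothing.

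### D. Ownership-private aggregation

**Definition 1.** A rule is *$(T,\epsilon,\delta)$-private on a source* if, for all $C\subseteq A$ with $1\le|C|\le T$ and all $n\notin A$,

$$\mathrm{Law}_A(\mathbf h_C,Y)\approx_{\epsilon,\delta}\mathrm{Law}_{A\cup\{n\}}(\mathbf h_C,Y).$$

It is *$(T,\epsilon,\delta)$-private* if this holds on every source. We denote by $\mathcal R_d$ the set of profiles achieved by such rules in dimension $d$.

## III. Probabilistic Primitives

### A. Hypergeometric distribution

Select $j$ of $c$ owners uniformly, where $t$ owners collude and $g=c-t$ are honest. The number $i$ of selected colluders has law

$$p_{c,t,j}(i)=\binom ti\binom g{j-i}\Big/\binom cj.$$

For $1\le t<c$, let $W=g-(j-i)$ be the number of honest owners left out. Its mean and variance are

$$\mu=\frac{g(c-j)}c,\qquad V=\frac{tgj(c-j)}{c^2(c-1)}.\tag{1}$$

Cancelling binomial coefficients gives

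$$p_{c-1,t,j}(i)=\frac W\mu\,p_{c,t,j}(i),\qquad j\le c-1.\tag{2}$$

Moreover, a hypergeometric variable is distributed as a sum of independent Bernoulli variables [17].

### B. Tail bounds

**Lemma 1.** *Let $W$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $V$. Let $X$ be either $W-\mu$ or $\mu-W$. Then*

$$\Pr[X\ge y]\le\exp\Big(-\frac{y^2}{2V+2y/3}\Big),\qquad y>0,\tag{3}$$

$$\Pr\big[X\ge\sqrt{aV}/12\big]\ge e^{-6a}/4,\qquad 9\le a\le V/4.\tag{4}$$

*Proof.* Inequality (3) is Bernstein's inequality. For (4), let $\psi(r)=\ln\mathbb Ee^{rX}$. Each Bernoulli variable contributes a term of the form $p(1-p)e^r/(1-p+pe^r)^2$ to $\psi''(r)$. Hence $V/e\le\psi''\le eV$ on $[0,1]$.

For $s=\sqrt{a/V}\le1/2$, this gives $\psi(s)\ge a/6$ and $\psi(2s)\le6a$. By the Paley–Zygmund inequality, $e^{sX}\ge e^{\psi(s)}/2$ with probability at least $e^{2\psi(s)-\psi(2s)}/4\ge e^{-6a}/4$. On this event, $sX\ge a/6-\ln2\ge a/12$. □

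### C. Gaussian matrices

Consider a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries, where $n\le d$. All its singular values are within $(\sqrt n+s)/\sqrt d$ of $1$, except with probability at most $2e^{-s^2/2}$ [18, Theorem II.13].

## IV. SubEA Rule

The rule has a public parameter $\pi=(\pi_1,\dots,\pi_N)$, where $\pi_c$ is a distribution on $\{0,\dots,c\}$.

**Step 1 (Size Selection).** Draw $J\sim\pi_c$.

**Step 2 (Owner Selection).** Draw a uniform $J$-subset $S$ of $A$.

**Step 3 (Aggregation).** Output $\bar{\mathbf h}_S$, or $\bot$ if $J=0$.

For a coalition $C\subseteq A$ of size $t$, the pair $(|S|,|S\cap C|)$ has law

$$Q_{c,t}(j,i)=\pi_c(j)\,p_{c,t,j}(i).$$

Let $\Pi(N,T,\epsilon,\delta)$ be the set of parameters $\pi$ satisfying

$$Q_{c-1,t}\approx_{\epsilon,\delta}Q_{c,t}\qquad\text{for all }1\le t\le T,\ t<c\le N.\tag{5}$$

Also define

$$\ell(c,j)=\frac1{\max(j,1)}-\frac1c,\qquad \ell_c(\pi)=\sum_j\pi_c(j)\,\ell(c,j).$$

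With one auxiliary variable for each positive part, (5) becomes $O(N^2T^2)$ linear constraints. Minimizing a weighted sum of the $\ell_c(\pi)$ is thus a linear program that does not involve $d$.

### A. Illustrative example

Let $N=3$, $T=1$, $\epsilon=0$ and $\delta\le1/2$. Choose

$$\pi_1=(1,0),\qquad\pi_2=(1-\delta,0,\delta),\qquad\pi_3=(1-2\delta,0,\tfrac32\delta,\tfrac12\delta).$$

From $Q_{1,1}$ to $Q_{2,1}$, mass $\delta$ moves from $(0,0)$ to $(2,1)$. From $Q_{2,1}$ to $Q_{3,1}$, another $\delta$ leaves $(0,0)$ and splits equally between $(2,0)$ and $(3,1)$. Hence (5) holds, and

$$\ell_2(\pi)=\tfrac12(1-\delta),\qquad\ell_3(\pi)=\tfrac23-\tfrac{13}{12}\delta.$$

Both values are minimal. Indeed, (5) forces $\pi_2(2)\le\delta$, $\frac13\pi_3(2)+\pi_3(3)\le\delta$ and $\pi_3(2)+\pi_3(3)\le2\delta$. Adding the last two inequalities with weights $\frac14$ and $\frac5{12}$ bounds $\ell_3(\pi)=\frac23-\frac12\pi_3(2)-\frac23\pi_3(3)$.

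## V. Theoretical Analysis

### A. Security analysis

**Theorem 1.** *For $\pi\in\Pi(N,T,\epsilon,\delta)$, SubEA is $(T,\epsilon,\delta)$-private in every dimension. On a source of finite heterogeneity $\sigma^2$, its expected error at count $c$ is $\sigma^2\ell_c(\pi)$.*

*Proof.* Fix the source and $C$. Given $(j,i)$, a simulator samples $\mathbf h_{[N]}$ from the source. It selects a uniform $i$-subset of $C$ and the first $j-i$ clients outside $C$. It outputs $\mathbf h_C$ together with the average over the selected clients, or with $\bot$ if $j=0$.

By exchangeability, this is the law of the real view given $(|S|,|S\cap C|)=(j,i)$. The simulator does not use $A$, so privacy follows from (5) by post-processing.

For $c\ge2$ and $j\ge1$, the variance formula for sampling without replacement gives

$$\mathbb E[\mathrm{err}\mid\mathbf h_A,J=j]=\ell(c,j)\cdot\frac1{c-1}\sum_{n\in A}\|\mathbf h_n-\bar{\mathbf h}_A\|^2.$$

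This also holds for $j=0$ by definition. The second factor has expectation $\sigma^2$. For $c=1$, the error is zero. □

### B. Optimality analysis

We next show that other rules cannot do better in high dimension, even if they only have to work on bounded i.i.d. sources.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $0<\gamma\le1/34$, $0<\zeta\le1/2$ and*

$$d\ge KN^2\gamma^{-2}\ln(N/\zeta).$$

*Suppose that a rule is $(T,\epsilon,\delta)$-private, with expected error at most $L_c$ at each count $c$, on all i.i.d. sources with $\sigma^2\le1$ and $\|\mathbf h_n\|\le1+1/\gamma$. Then there is $\pi\in\Pi(N,T,\epsilon,\delta+(1+e^\epsilon)\zeta)$ such that*

$$L_c\ge(1-17\gamma)\,\ell_c(\pi)-\zeta\qquad\text{for all }c\in[N].$$

*Proof.* Relabel the clients by a uniform random permutation before applying the rule. This preserves the hypotheses and makes the rule symmetric. Also divide its inputs, and multiply its output, by $\sqrt{1+\gamma}$. The rule is now private, with error at most $(1+\gamma)L_c$, on i.i.d. sources with $\sigma^2\le1+\gamma$ and norms at most $\sqrt{1+\gamma}\,(1+1/\gamma)$.

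**Step 1 (A random source).** Let $M=\lceil N^2/\zeta\rceil$ and $\tau=\gamma/N$. Draw a *dictionary* $\mathbf v_0,\dots,\mathbf v_M$ independently from $\mathcal N(0,I_d/d)$, and set $\boldsymbol\theta=\mathbf v_0/\gamma$. Each owner $n$ independently draws a uniform index $k_n\in[M]$ and holds

$$\mathbf h_n=\boldsymbol\theta+\mathbf z_n,\qquad\mathbf z_n=\mathbf v_{k_n}.$$

We use two conditioned versions of this experiment.

- In $\mathsf{REAL}$, we condition on $\|\mathbf v_k\|^2\le1+\gamma$ for all $k$. For each such dictionary, the source is i.i.d. and satisfies the bounds above.
- In $\mathsf{IDEAL}$, we instead condition on the indices $(k_n)_{n\in A}$ being distinct. Given these indices, $\mathbf v_0$, the $\mathbf z_n$ and the unused dictionary vectors are independent Gaussians.

For large $K$, Section III-C shows that the first condition fails with probability at most $\zeta/8$. The second fails with probability at most $N^2/(2M)\le\zeta/2$. Thus the two experiments are within TV distance $5\zeta/8$.

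**Step 2 (Extracting a subsampling rule).** Define the set of flagged indices

$$F=\{k\in[M]:\langle Y-\boldsymbol\theta,\mathbf v_k\rangle>\tau\|Y-\boldsymbol\theta\|\},$$

with $F=\emptyset$ if $Y=\bot$. Let $S=\{n\in A:k_n\in F\}$. By symmetry, in $\mathsf{IDEAL}$ the set $S$ is uniform given its size, and the law of $|S|$ depends only on $c$. Call this law $\pi_c$.

The dictionary vectors are almost surely distinct, so $\mathbf h_n$ determines $k_n$ once the dictionary is fixed. Hence, for a fixed dictionary, the pair

$$\big(|F|,\ |\{n\in C:k_n\in F\}|\big)\tag{6}$$

is a function of the view, and this function does not depend on $A$. By post-processing and mixing over dictionaries, its $\mathsf{REAL}$ laws for adjacent owner sets are $(\epsilon,\delta)$-close.

In $\mathsf{IDEAL}$, given the indices, an unused $\mathbf v_k$ is independent of $(Y,\boldsymbol\theta)$. So the probability that some unused index is flagged is at most $Me^{-d\tau^2/2}\le\zeta/8$. Outside this event, (6) equals $(|S|,|S\cap C|)$, which has law $Q_{c,|C|}$. The $\mathsf{REAL}$ law of (6) is therefore within $\zeta$ of $Q_{c,|C|}$. This proves $\pi\in\Pi(N,T,\epsilon,\delta+(1+e^\epsilon)\zeta)$.

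**Step 3 (Two likely events).** We work in $\mathsf{IDEAL}$. Let $\boldsymbol\eta=Y-\bar{\mathbf h}_A$, with $\boldsymbol\eta=0$ if $Y=\bot$. Define

$$\kappa=\frac1{1+c/\gamma^2},\qquad\mathbf u=\bar{\mathbf z}_A-\kappa\bar{\mathbf h}_A=(1-\kappa)\bar{\mathbf z}_A-\frac\kappa\gamma\mathbf v_0.$$

For $n\in A$, the covariance between a coordinate of $\mathbf u$ and the same coordinate of $\mathbf h_n$ is $\frac1d\big(\frac1c-\kappa(\gamma^{-2}+\frac1c)\big)=0$. Thus the Gaussian vector $\mathbf u$ is independent of $\mathbf h_A$, and hence of $\boldsymbol\eta$. Its covariance is $\frac{1-\kappa}{cd}I_d$. For large $K$, each of the following fails with probability at most $\zeta/8$:

1. $\langle\boldsymbol\eta,\mathbf u\rangle\ge-\tau\|\boldsymbol\eta\|$.
2. The Gram matrix of $(\mathbf v_0,\mathbf z_A)$ is within $\gamma/\sqrt N$ of the identity in operator norm.

The first follows from the Gaussian tail bound and the second from Section III-C. The second event controls all linear combinations at once, including those that depend on $S$.

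**Step 4 (Unflagged owners force error).** Let $j=|S|$ and $\ell=\ell(c,j)$. We claim that on these two events

$$\mathrm{err}\ge(1-16\gamma)\,\ell.\tag{7}$$

We may assume $\ell>0$, so that $B=A\setminus S$ is nonempty. If $Y=\bot$, then $j=0$, and the Gram bound gives $\mathrm{err}\ge(1-\gamma)(1-1/c)$, as needed.

Otherwise, the Gram bound gives $\langle\bar{\mathbf z}_A,\bar{\mathbf z}_B\rangle\ge(1-\gamma)/c$ and $\|\bar{\mathbf z}_A\|\le2$. No owner in $B$ is flagged and $Y-\boldsymbol\theta=\boldsymbol\eta+\bar{\mathbf z}_A$, so $\langle Y-\boldsymbol\theta,\bar{\mathbf z}_B\rangle\le\tau(\|\boldsymbol\eta\|+2)$. For $\mathbf w=\mathbf u-\bar{\mathbf z}_B$, using $\tau\le\gamma/c$, we obtain

$$\langle\boldsymbol\eta,\mathbf w\rangle=\langle\boldsymbol\eta,\mathbf u\rangle-\langle Y-\boldsymbol\theta,\bar{\mathbf z}_B\rangle+\langle\bar{\mathbf z}_A,\bar{\mathbf z}_B\rangle\ge\frac{1-3\gamma-2\gamma\|\boldsymbol\eta\|}c.$$

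The coefficients of $\mathbf w$ with respect to $(\mathbf v_0,\mathbf z_A)$ have squared norm

$$\frac1{c-j}-\frac{1-\kappa}c=\frac1{c^2}\Big(\frac{cj}{c-j}+c\kappa\Big)\le\frac{\ell^{-1}+\gamma^2}{c^2}.$$

Since $\ell\le1$, the Gram bound yields $c\|\mathbf w\|+2\gamma\le(1+5\gamma)\ell^{-1/2}$. By the Cauchy–Schwarz inequality,

$$\|\boldsymbol\eta\|\ge\frac{1-3\gamma}{1+5\gamma}\sqrt\ell\ge(1-8\gamma)\sqrt\ell,$$

which proves (7).

Finally, take the expectation of $\min(\mathrm{err},1)$ in $\mathsf{IDEAL}$ and transfer it to $\mathsf{REAL}$. This gives $(1+\gamma)L_c\ge(1-16\gamma)\ell_c(\pi)-\zeta/4-5\zeta/8$, and the theorem follows. □

**Corollary 1.** *For all $1\le T<N$ and $\epsilon,\delta\ge0$,*

$$\bigcap_{d\ge1}\mathcal R_d=\big\{L:\ \text{some }\pi\in\Pi(N,T,\epsilon,\delta)\text{ has }\ell_c(\pi)\le L_c\text{ for all }c\big\}.$$

*A profile outside this set is unachievable for all sufficiently large $d$. Every profile in the set satisfies*

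$$L_c\ge\Big(1-\frac1c\Big)\Big(1-\delta\sum_{r=0}^{c-2}e^{r\epsilon}\Big).\tag{8}$$

*Proof.* Theorem 1 gives the inclusion $\supseteq$. Conversely, suppose $L\in\mathcal R_d$ for infinitely many $d$. Apply Theorem 2 with $\gamma,\zeta\to0$, and take a convergent subsequence of the resulting parameters. By continuity, the limit satisfies (5) and $\ell_c(\pi)\le L_c$.

For (8), the event $j\ge2$ has probability zero under $Q_{1,1}$. Applying (5) $c-1$ times bounds its probability under $Q_{c,1}$ by $\delta\sum_{r=0}^{c-2}e^{r\epsilon}$. Outside this event, $\ell(c,j)=1-1/c$. □

Always returning $\bot$ has loss $1-1/c$, so (8) limits the gain from collaboration. The gain is zero when $\delta=0$. It is below 4.8% when $c\le10$, $\epsilon=1$ and $\delta=10^{-5}$.

### C. Loss analysis

We now solve the linear program up to a constant factor for larger counts. Put $\Lambda=\ln(\epsilon/\delta)$ and

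$$\Psi(x)=\frac{\Lambda}{\epsilon x^2}\Big(1+\frac T{\epsilon(x-T)}\Big),\qquad x>T.$$

**Theorem 3.** *Let $0<\epsilon\le1$ and $0<\delta\le\epsilon/100$. Call $c$ admissible if $T+100\Lambda/\epsilon\le c\le N$.*

*(a) One SubEA rule is $(T,\epsilon,\delta)$-private and achieves $L_c\le64\Psi(c)$ at all admissible $c$, in every dimension.*

*(b) There is an absolute constant $K_1$ such that, if $d\ge K_1N^2\ln(N/\delta)$, every $L\in\mathcal R_d$ satisfies $L_c\ge\Psi(c)/K_1$ at all admissible $c$.*

*Proof of (a).* Let $m=\lceil4\Lambda/\epsilon\rceil$. Draw $Z\in\{0,\dots,2m\}$ with $\Pr[Z=z]\propto e^{-\epsilon|z-m|/2}$. Set $x=c-Z$ and $J=\phi(x)$, where

$$\phi(x)=\begin{cases}\big\lfloor(1/x+32\Psi(x))^{-1}\big\rfloor,&x\ge T+32\Lambda/\epsilon,\\0,&\text{otherwise.}\end{cases}$$

**Step 1 (The noisy count).** The normalizing constant of $Z$ is at least $\int_0^me^{-\epsilon z/2}\,dz\ge1/\epsilon$. Each endpoint therefore has mass at most $\epsilon e^{-2\Lambda}\le\delta/2$. So the laws of $x$ at counts $c-1$ and $c$ each put mass at most $\delta/2$ outside their common support. On that support, $x\le c-1$ and the two laws differ by a factor of at most $e^{\epsilon/2}$.

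**Step 2 (The selected colluders).** Fix $x\le c-1$, $1\le t\le\min(T,c-1)$ and $j=\phi(x)$. We claim that

$$p_{c-1,t,j}\approx_{\epsilon/2,\delta/2}p_{c,t,j}.\tag{9}$$

This is trivial for $j=0$. Otherwise, let $\lambda=32x\Psi(x)$. Then $(c-j)/j\ge\lambda$ and

$$(x-T)\lambda=\frac{32\Lambda}\epsilon\cdot\frac{x-T+T/\epsilon}x.$$

Both $x-T$ and $(x-T)\lambda$ are thus at least $32\Lambda/\epsilon$. By (1),

$$\mu\ge\frac{(x-T)\lambda}{1+\lambda}\ge\frac{16\Lambda}\epsilon,\qquad\frac{\mu^2}V=\frac{g(c-1)(c-j)}{tj}\ge\frac{x(x-T)\lambda}T\ge\frac{32\Lambda}{\epsilon^2}.$$

Let $R=W/\mu$ be the likelihood ratio in (2). For $s\ge\epsilon/3$, inequality (3) gives $\Pr[\pm(R-1)\ge s]\le e^{-4\Lambda s/\epsilon}$. Integrating over $s$,

$$\mathbb E\big(\pm(R-1)-\epsilon/3\big)_+\le\frac\epsilon{4\Lambda}e^{-4\Lambda/3}\le\frac\delta4.$$

Now $1+\epsilon/3\le e^{\epsilon/2}\le2$ and $e^{-\epsilon/2}\le1-\epsilon/3$. Hence $\mathbb E(R-e^{\epsilon/2})_+$ and $\mathbb E(1-e^{\epsilon/2}R)_+$ are at most $\delta/2$, which is (9).

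Let $q,q'$ be the laws of $x$ at the two counts, in either order. Let $p_x,p'_x$ be the corresponding laws of $i$ given $x$. An event about $(x,i)$ with sections $E_x$ has probability, under the first count, at most

$$\frac\delta2+\sum_{x\text{ common}}q(x)\Big(e^{\epsilon/2}p'_x(E_x)+\frac\delta2\Big)\le\delta+e^\epsilon\sum_xq'(x)p'_x(E_x).$$

Since $J$ is a function of $x$, condition (5) holds, and Theorem 1 gives privacy.

**Step 3 (The loss).** Let $c$ be admissible. Since $c-x\le10\Lambda/\epsilon$, we have $x\ge0.9c$ and $x-T\ge0.9(c-T)\ge90\Lambda/\epsilon$. Consequently,

$$\Psi(x)\le\frac{\Psi(c)}{0.729},\qquad\frac1{x^2}\le\Psi(x)\le\frac2{8100},\qquad\frac1x-\frac1c\le10\Psi(x).$$

Put $y=1/x+32\Psi(x)\le1/50$. Then $1/\phi(x)\le y+2y^2$, and $2y^2=2/x^2+64\Psi(x)(1/x+y)\le4\Psi(x)$. Thus $\ell(c,J)\le46\Psi(x)\le64\Psi(c)$ for every value of $Z$. □

*Proof of (b).* We first bound $\ell_c(\pi)$ for an arbitrary $\pi\in\Pi(N,T,\epsilon,2\delta)$. Take $t=T$ and $g=c-T$, and write $\mu_j,V_j$ for the quantities in (1).

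**Step 1 (Many honest owners are left out).** Let $k=\lfloor\Lambda/(2\epsilon)\rfloor$, so that $\Lambda/(3\epsilon)\le k\le g$. The event $j-i>g-k$ is impossible under $Q_{c-k,T}$. At count $c$, it is the event $W<k$. Applying (5) $k$ times gives

$$Q_{c,T}(W<k)\le2\delta e^{k\epsilon}/\epsilon\le2e^{-\Lambda/2}\le0.2.$$

Call $j$ *light* if $\mu_j<\Lambda/(6\epsilon)$. For light $j$, Markov's inequality gives $\Pr[W<k\mid j]\ge1/2$. The light values therefore have $\pi_c$-mass at most $0.4$.

**Step 2 (Their number is concentrated).** Let $D$ be a large absolute constant. Call $j$ *wide* if it is not light and $V_j\ge D^2\epsilon^2\mu_j^2/\Lambda$. For wide $j$, we have $j\le c-1$ and $V_j\ge D^2\Lambda/36$. Hence (4) applies with $a=9+\Lambda/6$. Writing $R=W/\mu_j$, each of the events

$$R\ge1+D\epsilon/30,\qquad R\le1-D\epsilon/30$$

has probability at least $e^{-54}\delta/(4\epsilon)$ under $p_{c,T,j}$. By (2) and $e^\epsilon\le1+2\epsilon$, there are two cases.

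- If $\pi_{c-1}(j)\ge\pi_c(j)$, then $Q_{c-1,T}-e^\epsilon Q_{c,T}\ge(D/30-2)\,\epsilon\,Q_{c,T}$ at every $(j,i)$ in the first event.
- If $\pi_{c-1}(j)<\pi_c(j)$, then $Q_{c,T}-e^\epsilon Q_{c-1,T}\ge(D/30-2)\,\epsilon\,Q_{c,T}$ at every $(j,i)$ in the second event.

The positive parts of these two differences have total mass at most $4\delta$. Summing over wide $j$ gives

$$\pi_c(\text{wide})\cdot(D/30-2)\,e^{-54}\delta/4\le4\delta.$$

For large enough $D$, the wide values have mass at most $0.1$.

**Step 3 (The loss).** With $\pi_c$-probability at least $1/2$, the value $j$ is neither light nor wide. If such a $j$ is positive, then (1) gives

$$\ell(c,j)=\frac{c-j}{cj}\ge\frac{\mu_j}{c^2}\ge\frac\Lambda{6\epsilon c^2},\qquad\ell(c,j)=\frac{T}{gc(c-1)}\cdot\frac{\mu_j^2}{V_j}\ge\frac{T\Lambda}{D^2\epsilon^2gc^2}.$$

If $j=0$, then $\ell(c,j)\ge1/2\ge\Psi(c)$. Therefore

$$\ell_c(\pi)\ge\Psi(c)/(4D^2).\tag{10}$$

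Now apply Theorem 2 with $\gamma=1/34$ and $\zeta=\delta/(16D^2N^2)$. It yields $\pi\in\Pi(N,T,\epsilon,2\delta)$ with $L_c\ge\ell_c(\pi)/2-\zeta$. Since $\Psi(c)\ge1/N^2$, inequality (10) gives $L_c\ge\Psi(c)/(16D^2)$. □

The first term of $\Psi$ is the cost of hiding how many embeddings were used. The second is the cost of hiding how often the colluders' own embeddings were used. Thus collusion costs only a constant factor until $T$ reaches order $\epsilon c$.

## VI. Discussion

We consider personalized outputs, secure implementation, and the limits of the model.

### A. Personalized outputs

A *personalized rule* gives each owner its own vector $Y_n$. The view is then $(\mathbf h_C,Y_C)$, and the error is $\frac1c\sum_{n\in A}\|Y_n-\bar{\mathbf h}_A\|^2$.

**Proposition 1.** *For $T\ge2$, Theorem 3(b) also holds for personalized rules, with a larger absolute constant.*

*Proof.* After random relabeling, each owner has expected error at most $L_c$. Repeat the proof of Theorem 2 with $Y=Y_N$, using only owner sets and coalitions that contain client $N$. In (6), delete $k_N$ from $F$ and $N$ from $C$. The laws of $j'=|S\setminus\{N\}|$ then form a parameter $\pi'\in\Pi(N-1,T-1,\epsilon,\delta+(1+e^\epsilon)\zeta)$.

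Inequality (7) is unchanged, and for $c\ge2$,

$$\ell(c,|S|)\ge\frac{c-1-j'}{c(j'+1)}\ge\frac14\,\ell(c-1,j').$$

With $\gamma=1/34$, we obtain $L_c\ge\ell_{c-1}(\pi')/8-\zeta$. Replacing $(c,T)$ by $(c-1,T-1)$ preserves $c-T$ and decreases $\Psi$ by a factor of at most two. The result follows from (10) with $\zeta=\delta/(128D^2N^2)$. □

### B. Secure implementation

Applying the same quantizer at every client preserves exchangeability. For $T<N/2$, SubEA can then be evaluated by general secure computation [19], up to the precision of its sampling. The simulator in Theorem 1 also reproduces $J$ and $S\cap C$. Hence the sum over $S$ and its denominator $J$ may both be opened to the owners, and no secure division is needed. We have not optimized the cost of sampling $S$ securely.

### C. Limitation

Definition 1 is weaker than DP. It does not cover an adversary who knows the victim's embedding, or clients with recognizably different distributions. It also does not protect embedding values, which a small subsample exposes more than the full average does. We treat one entity and one aggregation, and do not analyze dependence across entities or training rounds.

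The lower bounds rely on high dimension and on the rule not knowing the source. If the source is known, a rule can sample the absent embeddings from their conditional law and average all $N$ vectors. The view is then independent of $A$, and the error is $\sigma^2(1/c-1/N)$. The optimal loss in low dimension remains open. The constants in Theorem 3 are not optimized, so for small $N$ the linear program should be used directly.

## VII. Conclusion

We studied the accuracy cost of making an aggregated embedding hide its owners, for exchangeable embeddings of unknown distribution. In the high-dimensional limit, averaging a random subset of random size is exactly optimal, and a linear program describes the full tradeoff. When enough owners are honest, one explicit rule attains the optimal order at every count.

## References

[1] S. Li, J. Tang, J. Zhu, K. Zhang, L. Sun, and C. Dong, "Secure embedding aggregation for cross-silo federated representation learning," *IEEE Trans. Inf. Forensics Security*, 2025, doi:10.1109/TIFS.2025.3580228.

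[2] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[3] A. Baccarini, M. Blanton, and S. Zou, "Understanding information disclosure from secure computation output: A study of average salary computation," arXiv:2209.10457.

[4] P. Ah-Fat and M. Huth, "Optimal accuracy-privacy trade-off for secure multi-party computations," arXiv:1803.00436.

[5] A. Kulesza, A. T. Suresh, and Y. Wang, "Mean estimation in the add-remove model of differential privacy," arXiv:2312.06658.

[6] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, "Noiseless database privacy," in *ASIACRYPT*, 2011.

[7] R. Bassily, A. Groce, J. Katz, and A. Smith, "Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy," in *FOCS*, 2013.

[8] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, 2014.

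[9] D. Breutigam and R. Reischuk, "Statistical privacy," arXiv:2501.12893.

[10] A. Azize and D. Basu, "Some targets are harder to identify than others: Quantifying the target-dependent membership leakage," arXiv:2402.10065.

[11] E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora, "Machine unlearning via algorithmic stability," arXiv:2102.13179.

[12] B. M. Case, J. Honaker, and M. Movahedi, "The privacy-preserving padding problem: Non-negative mechanisms for conservative answers with differential privacy," preprint, 2021.

[13] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam, "Differentially private partition selection," *Proc. Privacy Enhancing Technol.*, no. 1, pp. 339–352, 2022.

[14] V. Feldman, A. McMillan, and K. Talwar, "Counting on dummies: Privacy amplification with observable counts and truncated batches," arXiv:2610.42139.

[15] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *STOC*, 2014.

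[16] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *FOCS*, 2015.

[17] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.*, vol. 27, 1982.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," in *STOC*, 1988.
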